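# Relative Completeness of Two-Level Reasoning for Tractable Properties of Well-Moded Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** McDowell and Miller derived determinacy, equivalence of semantics, subject reduction and unicity of typing for PCF in the meta-logic $FO\lambda^{\Delta\mathbb N}$. We replace this list of results by an exact criterion for a class of properties that contains it. The properties are implications from object-level judgments to positive conclusions, and their quantifiers range over all terms. We call such a property *tractable* if its hypotheses are well-moded and fall into three consecutive blocks: pattern judgments such as typing, left-linear Horn judgments with fresh outputs such as evaluation, and judgments about terms assumed to be well formed. We prove that a tractable property has an elementary derivation if and only if Heyting arithmetic proves that it holds of open terms. An elementary derivation is finite and may use auxiliary constants and definitions. Besides patterns and trivial problems, it solves only four explicit families of unification problems. No rule or quantifier is added to the meta-logic, and the encoding of the object logic is unchanged. Two countermodels show that pattern unification alone does not suffice, and that tractability cannot be weakened to well-modedness.

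## INTRODUCTION

Higher-order abstract syntax lets a specification inherit binding and substitution from the typed $\lambda$-calculus. In the two-level approach of McDowell and Miller [2002], a programming language is specified in a small object logic. Provability in that logic is defined in the meta-logic $FO\lambda^{\Delta\mathbb N}$, where properties of the language are then derived. Their principal result for functional languages, Theorem 8.2, states that nine formulas about PCF are derivable.

The reach of this method has been unclear. The object-level quantifier is encoded by the meta-level $\forall$, which does not say that all instances have the same derivation. For this reason McDowell and Miller obtained unicity of typing by an argument that depends on PCF's recursion operator, and they changed encodings for their imperative language. Later logics added the quantifier $\nabla$ [Miller and Tiu 2005; Gacek et al. 2012]. The published evidence for the scope of these systems consists, as far as we know, of adequacy theorems and case studies.

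In this paper we determine exactly which *tractable* properties have *elementary* derivations with the original encoding: they are those that Heyting arithmetic (HA) proves. Tractability is a syntactic condition on the hypotheses of a property, and all nine PCF formulas satisfy it. Elementary derivations are finite, use a restricted stock of unification problems, and may use auxiliary constants and definitions.

Coding syntax by numbers does not by itself give such a theorem. The variables of the PCF formulas range over arbitrary terms, on which the meta-logic offers neither induction nor case analysis. These terms cannot be shown to have codes, and no name can be shown to be fresh for them. We instead code *descriptions of their parts*. A pigeonhole argument turns a family of object-level derivations into a uniform one. A unification algorithm, verified inside the meta-logic, then exhibits the given terms as instances of coded ones.

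Part I describes the logics and states the theorem. Part II proves it. Part III applies it to programming languages, examines its restrictions, and discusses related work.

## Part I: THE FRAMEWORK AND THE THEOREM

We first recall the two logics. We then specify the derivations and the properties with which the theorem deals.

### 1. A Description of the Two Logics

$FO\lambda^{\Delta\mathbb N}$ is an intuitionistic sequent calculus, with cut, over simply typed $\lambda$-terms modulo $\beta\eta$. It has quantifiers at all types that do not contain the type of formulas. The type $nt$ has constants $z$ and $s$, and the rules for the predicate $nat$ give induction for arbitrary formulas.

A *definition* is a set of clauses $p\,\bar t\triangleq B$ subject to a level restriction. The restriction implies that no predicate of $B$ has a higher level than $p$, and that predicates to the left of an implication have lower levels. The right rule for a defined atom unfolds a matching clause. The left rule $def\mathcal L$ infers $p\,\bar u,\Gamma\longrightarrow C$ from the sequents $B\theta,\Gamma\theta\longrightarrow C\theta$. Here $p\,\bar t\triangleq B$ ranges over the clauses, and $\theta$ ranges over a complete set of unifiers (CSU) of $p\,\bar u$ and $p\,\bar t$.

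Fix a finite set $\Sigma$ of *constructors* $f:\sigma_1\to\cdots\to\sigma_r\to i$, where each $\sigma_j$ is $i$ or $i\to i$. We assume that there is a closed $\Sigma$-term $c$ of type $i$. Object-level predicates have types $i\to\cdots\to i\to atm$. A *schema* is a normal term built from constructors, bound variables of type $i$, and free variables of types $i$ and $i\to i$. Goals are given by

$$G::=\langle A\rangle\mid tt\mid G\mathbin{\&}G\mid A\Rightarrow G\mid \textstyle\bigwedge y.G,$$

where $A$ is a predicate applied to schemas. A *program* $P$ is a finite set of clauses $A\Leftarrow G$, each represented by $prog\ A\ G\triangleq\top$. Object-level provability is defined as in McDowell and Miller [2002, Section 5.1]:

$$\begin{array}{lcl}
seq_I\ (A'::L)\ \langle A\rangle&\triangleq&element\ A\ (A'::L)\\
seq_{s\,I}\ L\ \langle A\rangle&\triangleq&\exists b\,(prog\ A\ b\land seq_I\ L\ b)\\
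seq_I\ L\ tt&\triangleq&\top\\
seq_{s\,I}\ L\ (B\mathbin{\&}C)&\triangleq&seq_I\ L\ B\land seq_I\ L\ C\\
seq_{s\,I}\ L\ (A\Rightarrow B)&\triangleq&seq_I\ (A::L)\ B\\
seq_{s\,I}\ L\ (\bigwedge B)&\triangleq&\forall x\ seq_I\ L\ (B\,x).
\end{array}$$

We write $\rhd G$ for $\exists n\,(nat\ n\land seq_n\ nil\ G)$. Equality at a given type is defined by $X\equiv X\triangleq\top$. Let $\mathcal D_0$ consist of the clauses for $seq$, $prog$, list membership, and equality at $i$ and $i\to i$. An *extension* of $\mathcal D_0$ is a finite definition obtained by adding clauses for new predicates.

### 2. Some Unification Problems

We use auxiliary constants $a_1,a_2,b_1,b_2:i$, $var:nt\to i$ and $lam:(i\to i)\to i$, none of which belongs to $\Sigma$. We also use the type $lst$ of lists over $i$. A *name* is a term $var\ k$ for which $nat\ k$ holds. Put $a=a_1$, and let $Z^a$ mean $Z$ if $Z:i$ and $Z\,a$ if $Z:i\to i$.

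For each $f\in\Sigma$ and each argument position $j$ of $f$, let

$$K^+_{f,j}=\lambda\bar Z\lambda l.\,(f\,\bar Z)::l,\qquad K^-_{f,j}=\lambda\bar Z\lambda l.\,Z_j^a::l .$$

Let $\bar K^+$ and $\bar K^-$ list these terms, and let $\mathrm{Path}(D,x,y)$ be the equation

$$\lambda l.\,D\,\bar K^+\,(y::l)\ \equiv\ \lambda l.\,x::(D\,\bar K^-\,l).$$

The variable $D$ is meant to record a descent from $x$ to a subterm $y$.

**Proposition 2.1.** *Let $\kappa$ be a base type. The following problems have the stated CSUs.*

1. *Let $F:i\to\kappa$ and let $g$ be a constant with target type $\kappa$. The equation $F\,x=g\,Z_1\cdots Z_r$ has the unifier*
$$F:=\lambda u.\,g\,(F_1u)\cdots(F_ru),\qquad Z_j:=F_j\,x,$$
*and, if $\kappa=i$, also the unifier $F:=\lambda u.u,\ x:=g\,\bar Z$.*
2. *Let $F,G:i\to\kappa$. The system $F\,x=G\,x,\ F\,y=G\,y$ has the unifier $G:=F$ and the unifier*
$$y:=x,\qquad F:=\lambda u.\,H\,u\,u\,x,\qquad G:=\lambda u.\,H\,u\,x\,u.$$
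3. *Let $F_j,G_l:i\to i$. The four equations $F_j\,a_l=G_l\,b_j$, for $j,l\in\{1,2\}$, have the single unifier*
$$F_j:=\lambda u.\,H\,u\,b_j,\qquad G_l:=\lambda x.\,H\,a_l\,x.$$
4. *For $f\in\Sigma$, the equation $\mathrm{Path}(D,Z_j^a,f\,\bar Z)$ has the empty CSU.*

*Proof.* The substitutions shown are unifiers, so only completeness is at issue. We use long normal forms. The size $|t|$ counts occurrences of variables and constants. Substitution for a variable of base type creates no redex, and it changes the top symbol of a term only if the term is that variable. Claim 1 follows by inspecting the body of $F$.

For Claim 2, let a unifier send $F,G,x,y$ to $\lambda u.f,\lambda u.g,t,t'$. By induction on $f$, we obtain from $f[t/u]=g[t/u]$ a term $h(u_1,u_2,u_3)$ with $f=h(u,u,t)$ and $g=h(u,t,u)$.

- If $f=g=u$, take $h=u_1$.
- If $f=u\ne g$, then $g[t/u]=t$. By size, $u$ does not occur in $g$, so $g=t$. Take $h=u_2$. In the symmetric case take $h=u_3$.
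- Otherwise $f$ and $g$ have the same top symbol, and we treat their components.

So the unifier is an instance of the second substitution if $t=t'$. If $t\ne t'$, the middle case never arises, since it would give both $g=t$ and $g=t'$. Then $f=g$.

For Claim 3, suppose that $f_j[a_l/u]=g_l[b_j/x]$ for all $j,l$. We find $h$ with $h[b_j/x]=f_j$ and $h[a_l/u]=g_l$, again by induction. If one $f_j$ is $u$, then $g_l=a_l$ for both $l$. The other $f_j$ must then be $u$ too, and we take $h=u$. If one $g_l$ is $x$, we symmetrically take $h=x$. Otherwise all four terms have the same top symbol, and we treat their components.

For Claim 4, suppose that a unifier sends $D$ to $\lambda\bar k\lambda l.t$. Let $t^\pm$ be the normal form of $t[\bar K^\pm/\bar k]$. The equation reads
$$t^+[(y::l)/l]=x::t^-,$$
where $|y|>|x|$. Induction on $t$ gives $|t^+|\ge|t^-|$, because $|f\,\bar Z|>|Z_j^a|$ for all terms $\bar Z$.

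Now follow the tails of $t^+$ and $t^-$ through $::$. The two chains have equal length, since each $k$ met in $t$ contributes one $::$ to both. The equation therefore forces the chain of $t^+$ to end in $l$. Its left side then has size at least $|t^+|+|y|+1$, while its right side has size $|t^-|+|x|+1$. This is a contradiction. ∎

A system of equations is presented to $def\mathcal L$ through a predicate defined by $eq\ X_1\,X_1\cdots X_n\,X_n\triangleq\top$.

**Definition 2.2.** A derivation is *elementary* if it is finite and every unification problem in its $def\mathcal L$ steps is of one of three kinds:

- a higher-order pattern problem, solved by its most general unifier if it has a unifier [Miller 1991];
- a *trivial* problem $p\,\bar Y=p\,\bar t$, where $\bar Y$ are distinct variables not in $\bar t$, solved by $\bar Y:=\bar t$;
- a problem of Proposition 2.1, with the CSU given there.

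Proposition 2.1 gives elementary derivations of the universal closures of

$$\begin{array}{ll}
(\mathrm{Dec})&F\,x\equiv g\,\bar Z\ \supset\ F\equiv\lambda u.u\ \lor\ \exists\bar F.\ F\equiv\lambda u.\,g\,(F_1u)\cdots(F_ru),\\
(\mathrm{Sep})&F\,x\equiv G\,x\ \supset\ F\,y\equiv G\,y\ \supset\ x\equiv y\ \lor\ F\equiv G,\\
(\mathrm{Grid})&(F_j\,a_l\equiv G_l\,b_j\text{ for all }j,l)\ \supset\ \exists H.\ G_1\equiv H\,a_1\land G_2\equiv H\,a_2,\\
(\mathrm{Occ})&\mathrm{Path}(D,Z_j^a,f\,\bar Z)\ \supset\ \bot .
\end{array}$$

The first disjunct of (Dec) is omitted unless $\kappa=i$. Taking $x=a_1$ and $y=a_2$ in (Sep) gives extensionality.

Pattern problems give replacement of equals, and the injectivity and distinctness of constants. Trivial problems show that an atom $p\,\bar Y$ implies the disjunction, over the clauses $p\,\bar t\triangleq B$, of the formulas $\exists\bar Z\,(\bar Y\equiv\bar t\land B)$. Instantiation and cut make all these facts available for arbitrary terms.

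With the usual clauses for addition and multiplication, every theorem of HA has an elementary derivation once its quantifiers are restricted to $nat$. We may therefore code finite syntactic objects by numbers, and use induction on codes with arbitrary formulas.

### 3. Tractable Properties

A *property* is a closed formula

$$\Phi=\forall\bar X\,(\rhd\langle A_1\rangle\supset\cdots\supset\rhd\langle A_m\rangle\supset C).$$

The conclusion $C$ is built from formulas $\rhd G$ and equations between schemas by $\top,\bot,\land,\lor,\exists$. The quantified variables have type $i$ or $i\to i$.

The quantifiers of $\Phi$ range over open terms, which we describe as follows. Add to $\Sigma$ infinitely many function symbols $F:i\to\cdots\to i\to i$ of each arity, called *metavariables*. A *template* is a term over this signature whose variables have type $i$.

For a list $\Gamma$ of atoms and a goal $G$ over templates, define $\Gamma\vdash_n G$ by the six rules for $seq$. Clause variables are instantiated by templates, and the rule for $\bigwedge$ introduces a new variable. This is the usual goal-directed provability from $P$.

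The arithmetical sentence $\Phi^*$ is obtained from $\Phi$ by three changes. Variables range over closed templates, $\rhd G$ means that $nil\vdash_n G$ for some $n$, and $\equiv$ means identity.

To restrict the hypotheses of $\Phi$, declare each argument position of each predicate to be an *input* or an *output*. A schema *exposes* $X$ if it is $X$ (up to $\eta$), or if it is $f\,w_1\cdots w_r$ and some $w_j$ exposes $X$.

**Definition 3.1.** We define when a goal is *well-moded for* a set $V$ of variables.

- The goal $tt$ always is.
- $G_1\mathbin{\&}G_2$ is, if $G_1$ is well-moded for $V$ and $G_2$ for $V\cup FV(G_1)$.
- $A\Rightarrow G$ is, if $FV(A)\subseteq V$ and $G$ is well-moded for $V$.
- $\langle A\rangle$ is, if the variables of its inputs lie in $V$ and each of its other variables lies in $V$ or is exposed by an output.
- $\bigwedge y.G$ is, if $G^\circ$ is well-moded for $V\cup\{y\}$. To form $G^\circ$, take each function variable $X\notin V$ that occurs in $G$ only as $X\,y$, and replace $X\,y$ by a new variable $X^\circ:i$.

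Let $V$ be the set of variables exposed by the inputs of $A$. The clause $A\Leftarrow G$ is *well-moded* if $G$ is well-moded for $V$ and $FV(A)\subseteq V\cup FV(G)$.

Let $P_q$ be the least set of clauses that contains those for $q$ and those for every predicate called in the body of one of its members.

**Definition 3.2.** A predicate $q$ is *well-moded* if all clauses of $P_q$ are. A well-moded predicate is:

- *static* if, in $P_q$, function variables are applied only to bound variables;
- *dynamic* if no clause of $P_q$ contains $\Rightarrow$ or $\bigwedge$, and the *receiving terms* of each clause are built from constructors and unapplied variables alone, with no variable occurring twice among them. The receiving terms are the inputs of the head and the outputs of the body atoms.

A static clause may test terms for equality. A dynamic clause may perform a substitution $R\,N$ anywhere outside its receiving terms.

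We reserve the predicate $term$ for well-formedness. If it is used, its clauses are exactly

$$term\,(f\,X_1\cdots X_r)\Leftarrow W(X_1)\mathbin{\&}\cdots\mathbin{\&}W(X_r)\qquad(f\in\Sigma).$$

Here $W(X)$ is $\langle term\ X\rangle$ or $\bigwedge y\,(term\ y\Rightarrow\langle term\,(X\,y)\rangle)$, according to the type of $X$, and an empty conjunction is $tt$. With its argument declared an output, $term$ is static.

**Definition 3.3.** A property is *tractable* if its hypotheses can be arranged in three consecutive, possibly empty, blocks.

1. *Static hypotheses.* The predicate is static, and function variables in the atom are applied only to bound variables.
2. *Dynamic hypotheses.* The predicate of $A_j$ is dynamic. Its outputs are built from constructors and unapplied variables, and each of these variables occurs only once in $A_1,\dots,A_j$.
3. *Guarded hypotheses.* The predicate is well-moded, and $term\ X$ is a static hypothesis for each variable $X$ of the atom.

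There is no mode condition on the conclusion, or on clauses that only the conclusion uses.

**Theorem 3.4 (Relative Completeness).** *For $\Sigma$ and $P$ as in Section 1 there is an extension $\mathcal D$ of $\mathcal D_0$, over the signature enlarged as in Section 2, such that the following are equivalent for every tractable property $\Phi$.*

1. *$\Phi$ has an elementary derivation from $\mathcal D$.*
2. *$\Phi$ has an elementary derivation from some extension of $\mathcal D_0$.*
3. *Heyting arithmetic proves $\Phi^*$.*
4. *Peano arithmetic proves $\Phi^*$.*

## Part II: FROM ARBITRARY TERMS TO CODED TERMS

The definition $\mathcal D$ adds to $\mathcal D_0$ the equality and arithmetic predicates of Section 2, predicates for the length and the $j$th entry of a list, and the predicates $val$ and $ok$ below. These last two occur strictly positively in their own clauses, so sufficiently high levels satisfy the level restriction.

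Each proposition of this part asserts that a formula has an elementary derivation from $\mathcal D$, and its proof is intuitionistic reasoning inside the meta-logic. Expressions, templates and certificates are numbers. Values and environments are arbitrary meta-level terms, and equality between them is $\equiv$. Only finitely many schemas and goals occur in $P$ and $\Phi$. A statement about all of these is a finite conjunction.

### 4. Expressions and Their Values

An *expression* describes how to obtain a term by taking given terms apart and reassembling them:

$$E::=y\ \mid\ f\,E_1\cdots E_r\ \mid\ sel_{f,j}\,E\ \mid\ sel_{f,j}\,E\,E'.$$

In the second form $f\in\Sigma$, and each argument of type $i\to i$ is an abstraction $\lambda y.E$. In the selectors $f\in\Sigma\cup\{lam\}$. The third form is used when $\sigma_j=i$, and the fourth when $\sigma_j=i\to i$. Variables are coded by de Bruijn indices, but we write them with letters and leave shifts implicit.

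An *environment* is a list $e:lst$. We write $[\![E]\!]e=m$ for the atom $val\ E\ e\ m$. For abstractions, $[\![\lambda y.E]\!]e=R$ abbreviates $\forall u\,([\![E]\!](u::e)=R\,u)$. The body of the clause for $val$ distinguishes the following cases on the code.

| Expression | It has value $m$ at $e$ when |
|---|---|
| $y$ | $m$ is the entry of $e$ at $y$ |
| $f\,E_1\cdots E_r$ | for some $\bar m$: $m=f\,\bar m$, and $[\![E_j]\!]e=m_j$ for all $j$ |
| $sel_{f,j}\,E$ | for some $\bar m$: $[\![E]\!]e=f\,\bar m$ and $m=m_j$ |
| $sel_{f,j}\,E\,E'$ | for some $\bar m,m'$: $[\![E]\!]e=f\,\bar m$, $[\![E']\!]e=m'$ and $m=m_j\,m'$ |

An expression need not have a value. Values of atoms and of lists of atoms are taken componentwise.

If $\sigma$ assigns expressions to the variables of a schema $w$, then $w\sigma$ is an expression. In forming it we read $(X\,w')\sigma$ as $E[w'\sigma/y]$ when $\sigma X=\lambda y.E$.

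**Proposition 4.1.**

1. *An expression has at most one value at an environment.*
2. *Suppose that, for each variable $y$ in scope, $\sigma y$ has a value at $e'$ which is the entry of $e$ at $y$. Then $[\![E]\!]e=m$ if and only if $[\![E\sigma]\!]e'=m$.*
3. *For a fixed schema $w$, if $[\![\sigma X]\!]e=X$ for all $X\in FV(w)$, then $[\![w\sigma]\!]e=w$.*
4. *If a fixed schema $w$ exposes $X$ and $[\![E]\!]e=w$, then $X$ is the value at $e$ of an expression whose size exceeds that of $E$ by at most a constant.*

*Proof.* Claim 1 is by induction on $E$, with injectivity for selectors and extensionality for abstractions.

Claim 2 is by induction on $E$, first for renamings and then for all $\sigma$. The variable case uses Claim 1. Under an abstraction, the result for renamings shows that the shifted substitution satisfies the assumption.

Claim 3 is by induction on the fixed term $w$. The case $X\,w'$ follows from Claim 2.

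For Claim 4, apply to $E$ the selectors along the path to $X$. If $X:i\to i$, the last step has the form $\lambda y.\,sel_{f,j}\,E'\,y$. ∎

The next proposition produces meta-level functions. It takes the place of a choice principle, which the logic lacks.

**Proposition 4.2.** *Let $\mathbf e:i\to lst$, and let $E$ be an expression or an abstraction. If $E$ has a value at $\mathbf e\,\nu$ for some name $\nu$, then there is a $T$ such that $[\![E]\!](\mathbf e\,u)=T\,u$ for all $u$.*

*Proof.* We use induction on $E$, for all $\mathbf e$.

For a variable, (Dec) gives $\mathbf e=\lambda u.\,(T_0\,u)::(\mathbf e'u)$. Induction on the index finds the required entry.

For a constructor, apply it to the functions obtained for its arguments.

For a selector, let $T_0$ be the function for its first argument. The term $T_0\,\nu$ has head $f$ and $\nu$ does not, so $T_0$ is not the identity. By (Dec), $T_0=\lambda u.\,f\,(T_1u)\cdots(T_ru)$. Take $T_j$, or $\lambda u.\,T_j\,u\,(T'u)$ if there is a second argument with function $T'$.

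Finally, consider $\lambda y.E'$. For every $x$, the expression $E'$ has a value at $x::\mathbf e\,\nu$. The induction hypothesis for $\lambda u.\,x::\mathbf e\,u$ gives a function $T_x$ with
$$[\![E']\!](x::\mathbf e\,u)=T_x\,u\quad\text{for all }u.$$
In particular $E'$ has a value at $\nu::\mathbf e\,a_l$. So the induction hypothesis for $\lambda x.\,x::\mathbf e\,a_l$ gives, for $l=1,2$, a function $G_l$ with
$$[\![E']\!](x::\mathbf e\,a_l)=G_l\,x\quad\text{for all }x.$$

Uniqueness of values yields $T_{b_j}a_l=G_l\,b_j$. By (Grid), there is an $H$ with $H\,a_l=G_l$. For any $x$, the functions $T_x$ and $\lambda u.\,H\,u\,x$ agree at $a_1$ and $a_2$, so they are equal by (Sep). Hence $[\![\lambda y.E']\!](\mathbf e\,u)=H\,u$ for all $u$. ∎

### 5. Uniform Derivations

A *certificate* records a single object-level derivation, with expressions for the clause variables. The following table gives the forms of certificates and defines the predicate $ok\ d\ e\ L\ G$.

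| $d$ | $G$ | Condition |
|---|---|---|
| $triv$ | $tt$ | $\top$ |
| $and(d_1,d_2)$ | $G_1\mathbin{\&}G_2$ | $ok\ d_1\ e\ L\ G_1\land ok\ d_2\ e\ L\ G_2$ |
| $imp(d')$ | $A\Rightarrow G'$ | $ok\ d'\ e\ (A::L)\ G'$ |
| $all(d')$ | $\bigwedge B$ | $\forall x\ ok\ d'\ (x::e)\ L\ (B\,x)$ |
| $hyp(j)$ | $\langle A\rangle$ | $A$ is the $j$th entry of $L$ |
| $cl(r,\tau,d')$ | $\langle A\rangle$ | $\exists\bar Z\,([\![\tau\bar Z]\!]e=\bar Z\land A=A^r\land ok\ d'\ e\ L\ G^r)$ |

In the last row, $A^r\Leftarrow G^r$ is the $r$th clause of $P$, and $\bar Z$ are its variables. The fourth row requires the same certificate $d'$ for every $x$.

**Proposition 5.1.** *Let $\mathbf e$, $\mathbf L$ and $\mathbf G$ be functions from $i$ to environments, lists of atoms and goals. If $ok\ d\ (\mathbf e\,u)\ (\mathbf L\,u)\ (\mathbf G\,u)$ holds for two distinct names $u$, then it holds for all $u$.*

*Proof.* We use induction on $d$. By (Dec), the top connective of $\mathbf G\,u$ is the same for all $u$, and its components are functions of $u$. This settles $triv$, $and$ and $imp$. For $all$, write $\mathbf G=\lambda u.\bigwedge(\mathbf B\,u)$. Given $x$, apply the induction hypothesis to $\lambda u.\,x::\mathbf e\,u$ and $\lambda u.\,\mathbf B\,u\,x$.

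In the remaining cases $\mathbf G=\lambda u.\langle\mathbf A\,u\rangle$. For $hyp(j)$, induction on $j$ with (Dec) shows that the $j$th entry of $\mathbf L\,u$ is given by a function of $u$. This function agrees with $\mathbf A$ at two names, so it equals $\mathbf A$ by (Sep).

For $cl(r,\tau,d')$, Proposition 4.2 gives functions $\bar T$ with $[\![\tau\bar Z]\!](\mathbf e\,u)=\bar T u$ for all $u$. The functions $\mathbf A$ and $\lambda u.\,A^r[\bar Tu/\bar Z]$ agree at the two names, and hence are equal. Apply the induction hypothesis to $d'$ and $\lambda u.\,G^r[\bar Tu/\bar Z]$. ∎

We now show that derivations from well-moded clauses have certificates. Let $\mathcal W$ be the finite set of pairs $(V,G)$ met in checking the modes of the clauses in $P_q$, for the predicates $q$ of the hypotheses. Include also the pairs $(FV(A_j),\langle A_j\rangle)$.

Choose a monotone polynomial $\gamma$, with $\gamma(s)>s$, that bounds the result of applying any one of the following operations to expressions of size at most $s$:

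- instantiating one of our fixed schemas or atoms;
- applying Proposition 4.1(4);
- abstracting a variable;
- substituting $c$ for a variable.

Put $\beta_0=\gamma$ and $\beta_{n+1}=\gamma^2\circ\beta_n\circ\beta_n\circ\gamma^2$, where $\gamma^2=\gamma\circ\gamma$. These are iterates of $\gamma$, and $\beta_n(s)$ is primitive recursive in $n$ and $s$.

**Proposition 5.2.** *Let $(V,G)\in\mathcal W$, and let $e$ have length $k$. Let $L$ be the value at $e$ of a list $\Gamma$ of $l$ atomic expressions, and let $[\![\sigma X]\!]e=X$ for all $X\in V$. Suppose that all these expressions have size at most $s$, where $s\ge1$.*

*If $nat\ n$ and $seq_n\ L\ G$, then $\sigma$ has an extension $\tau$ to $V\cup FV(G)$, and there is a certificate $d$, such that*
$$[\![\tau X]\!]e=X\ \text{ for all these }X,\qquad ok\ d\ e\ L\ G.$$
*Moreover, $d$ has depth at most $n$ and hypothesis indices below $l+n$. The expressions in $\tau$ and $d$ are well scoped and have size at most $\beta_n(s)$.*

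*Proof.* We use induction on $n$, simultaneously for all pairs in $\mathcal W$, and analyze $seq_n\ L\ G$ by its clauses.

The case $tt$ is immediate. For $G_1\mathbin{\&}G_2$, treat $G_1$ and then treat $G_2$ with the resulting assignment. For $A\Rightarrow G'$, add $A\sigma$ to $\Gamma$; its value is $A$ by Proposition 4.1(3).

Suppose that $G=\langle A\rangle$ and that $A$ is an element of $L$. Induction on $l$ finds its position $j$. The $j$th member of $\Gamma$ supplies expressions for the outputs of $A$. Proposition 4.1(4) then supplies expressions for the variables outside $V$. Take $d=hyp(j)$.

Suppose instead that $A=A^r$ for some values of the clause variables, and that $G^r$ holds at the preceding height. We proceed in three steps.

1. The inputs of $A$ have expressions under $\sigma$. Proposition 4.1(4) gives expressions for the variables exposed by the inputs of $A^r$.
2. The induction hypothesis for $G^r$ gives a certificate $d'$ and an assignment $\tau'$. Since the clause is well-moded, $\tau'$ covers all its variables.
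3. Under $\tau'$, the outputs of $A^r$ give expressions for the outputs of $A$. Proposition 4.1(4) extends $\sigma$ to $\tau$.

Take $d=cl(r,\tau',d')$.

It remains to consider $G=\bigwedge y.G'$ at height $n+1$. Here $seq_n\ L\ G'[u/y]$ holds for all $u$. For any name $\nu$, apply the induction hypothesis to $G'^\circ$ at the environment $\nu::e$, giving $y$ the value $\nu$ and each $X^\circ$ the value $X\,\nu$. The resulting pair $(\tau',d')$ has a code below a number $N$ that depends only on $n,k,l,s$.

By induction we can collect such pairs for $N+1$ distinct names into a coded sequence. Two names $\nu_1,\nu_2$ then have the same pair $(\tau',d')$. Proposition 5.1 shows that $ok\ all(d')\ e\ L\ G$.

We must still remove $y$ from the new part of $\tau'$. By Proposition 4.2, each of its expressions has at $u::e$ a value $T\,u$, for some function $T$.

- For a variable $X^\circ$, the functions $T$ and $X$ agree at $\nu_1$ and $\nu_2$, so $T=X$ by (Sep). Put $\tau X=\lambda y.\,\tau'X^\circ$.
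- For any other new variable $Z$, we have $T\nu_1=T\nu_2=Z$. By (Sep), applied pointwise if $Z:i\to i$, we get $T\,u=Z$ for all $u$. Put $\tau Z=(\tau'Z)[c/y]$.

Each case uses the induction hypothesis at most twice in succession, with at most two of the listed operations before and two after. The recursion for $\beta_n$ therefore gives the size bound. The other bounds are immediate from the constructions. ∎

The names in this proof are not assumed fresh. The given terms may contain all of them.

### 6. Lifting

Fix values for the variables $\bar X$ of $\Phi$. Put them in an environment $e_0$, storing a function $X$ as $lam\ X$. We call the variables of $e_0$ *parameters*. Each $X$ is the value of a parameter $x$ or of the abstraction $\lambda y.\,sel_{lam,1}\,x\,y$.

An *interpretation* $\rho$ assigns expressions to finitely many metavariables. If $F$ has arity $n$, then $\rho F$ may use the parameters and $y_1,\dots,y_n$. It must be *total*, meaning that it has a value for all values of $\bar y$. Any other metavariable is interpreted by $c$.

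Replacing metavariables by their interpretations turns a template $t$ into an expression $t\rho$. Induction on $t$ shows that $t\rho$ is total. The metavariable case uses Proposition 4.1(2), and the abstraction case uses Proposition 4.2 with $\mathbf e=\lambda u.\,u::e$.

An equation between templates is *valid* under $\rho$ if its sides have equal values for all values of its variables. A *refinement* of $\rho$ is a substitution $\theta$ for metavariables together with an interpretation $\rho'$. We require that $F(\bar y)\rho$ and $F(\bar y)\theta\rho'$ always have the same value, for every $F$ in the domain of $\rho$.

By induction on $t$, the same is then true of $t\rho$ and $t\theta\rho'$ for every template $t$ over that domain. So refinements preserve validity and can be composed. The substitution that we construct for a set of equations will involve only the metavariables of those equations and new ones.

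Order variables from the outermost binder inward. A template is an *ordered pattern* if the arguments of each metavariable are variables in strictly increasing order.

**Proposition 6.1.** *If a finite set of equations between ordered patterns is valid under $\rho$, then $\rho$ has a refinement whose substitution unifies the set.*

*Proof.* We use lexicographic induction on three numbers: the number of metavariables in the equations, the sum of their arities, and the total size. This is available by nested induction on $nat$. Every step below preserves ordered patterns.

Choose an equation, and delete it if its sides are identical. Suppose that neither side is headed by a metavariable. Different heads contradict validity, as is seen by giving variables the values $a_1$ and $a_2$. If both heads are the same constructor, replace the equation by those between the arguments, opening abstractions with a new last variable. Injectivity preserves validity.

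Otherwise the equation has the form $F(\bar y)=t$. There are three cases.

*Some free variable $y$ of $t$ is not in $\bar y$.* The value of $t$ is then independent of $y$. By injectivity, this independence passes down the constructors toward an occurrence of $y$. The descent cannot end at $y$ itself, since $a_1\ne a_2$. So it ends at some $G(\bar z)$ with $z_p=y$.

The variables $\bar z$ are distinct, and hence $\rho G$ is independent of its $p$th argument. Replace $G$ by a new metavariable without that argument, interpreted by $(\rho G)[c/z_p]$. The sum of the arities decreases.

*All free variables of $t$ are in $\bar y$, and $F$ occurs in $t$.* The term $t$ cannot be $F(\bar z)$, for an increasing list $\bar z$ drawn from $\bar y$ and of the same length would equal $\bar y$. Thus $t=f\,t_1\cdots t_r$, and $F$ occurs in some $t_j$.

Write $x\succeq y$ for $\exists D\ \mathrm{Path}(D,x,y)$. The witness $\lambda\bar k\lambda l.\,l$ shows that $y\succeq y$. If $D$ witnesses $m_h^a\succeq y$, then $\lambda\bar k\lambda l.\,k_{g,h}\,\bar m\,(D\,\bar k\,l)$ witnesses $g\,\bar m\succeq y$.

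Give every variable the value $a$, including bound variables as they are opened. Let $v$ be the resulting value of $F(\bar y)$. By induction, every ordered pattern containing $F$ has a value that is $\succeq v$. Validity gives $v=f\,\bar m$, where $m_j$ is the value of $t_j$. Hence $m_j^a\succeq f\,\bar m$, contrary to (Occ).

*All free variables of $t$ are in $\bar y$, and $F$ does not occur in $t$.* Substitute $\lambda\bar y.t$ for $F$. Validity of the equation says that this is a refinement, and the number of metavariables decreases. ∎

Evaluation produces templates that are not patterns. For these we need only matching.

**Proposition 6.2.** *Let $t$ be a closed template. Let $p$ be built from constructors and terms $Z$ or $\lambda y.Z(y)$, where the metavariables $Z$ are distinct and do not occur in $t$. If $t=p$ is valid under $\rho$, then $\rho$ has a refinement whose substitution unifies $t$ and $p$.*

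*Proof.* We first prove a claim about a total expression $E$ with $n$ arguments. If one of its values has head $f\in\Sigma$, then either all its values have head $f$, or $E$ computes a projection.

Fixing all arguments but one gives a *slice* of $E$. Each slice is a meta-level function by Proposition 4.2; the required $\mathbf e$ is built by induction on the argument position.

Start from arguments at which the value has head $f$, and change them to $a$ one at a time. By (Dec), at each step either the slice is the identity or the head remains $f$. Suppose that the head remains $f$ throughout. We can then change the arguments from $a$ to arbitrary values, one at a time. None of these slices is the identity, because its value at $a$ has head $f$. So all values of $E$ have head $f$.

Suppose instead that some slice, in position $h$, is the identity. We show that it remains so when another argument changes from $v$ to $v'$. For $g\in\{a_1,a_2,b_1\}$, put $g$ in position $h$, and let $S_g$ be the slice in the changing argument. Then $S_g\,v=g$. By (Dec), either $S_g=\lambda u.g$ or $v=g$. The latter holds for at most one of the three constants, so $S_g\,v'=g$ for two of them. By (Sep), the new slice in position $h$ is the identity. Induction on the number of changed arguments proves the claim.

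Next we show that a closed template $t$ whose value has head $f$ can be refined to one with head $f$. We use induction on the size of $t$. If its head is a constructor, that constructor is $f$. If its head is a metavariable $F$, apply the claim to $\rho F$.

- In the projection case, substitute the projection for $F$. This makes $t$ smaller.
- In the other case, substitute $\lambda\bar y.\,f\,t_1\cdots t_r$ for $F$. Here $t_j$ is $F_j(\bar y)$ or $\lambda y.F_j(\bar y,y)$, with $F_j$ new. Interpret $F_j$ by $sel_{f,j}\,(\rho F)$ or $sel_{f,j}\,(\rho F)\,y$. These expressions are total by the claim.

Finally, we use induction on $p$. If $p$ is $Z$ or $\lambda y.Z(y)$, substitute $t$ for $Z$. If $p=f\,p_1\cdots p_r$, refine $t$ to $f\,t_1\cdots t_r$ and solve the equations $t_j=p_j$ in turn. No step involves the metavariables of a later $p_j$, so the assumptions are preserved. ∎

**Proposition 6.3.** *Suppose that the hypotheses of a tractable property hold of $\bar X$. Then there are closed templates $\bar t$ and an interpretation $\rho$ such that $\bar t\rho$ has the values $\bar X$, and $nil\vdash_{n_j}\langle A_j[\bar t/\bar X]\rangle$ for each $j$ and some $n_j$.*

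*Proof.* Represent each $X$ by a metavariable of arity zero or one, interpreted by its parameter expression. Proposition 5.2 gives a certificate at $e_0$ for each static or dynamic hypothesis.

We associate equations with such a certificate $d$. At a clause node below the $\bigwedge$-variables $\bar y$, replace each clause variable by $Z(\bar y)$ or $\lambda y.Z(\bar y,y)$, with $Z$ new. Interpret $Z$ by the expression recorded at that node. Working from the root, this labels every node with a sequent over templates. At each atomic node, equate the arguments of the goal with those of the selected hypothesis or clause head. Call the resulting set $\mathcal E(d)$.

By induction on the distance from the root, each subcertificate satisfies $ok$ for the value of its sequent, at all values of $\bar y$. The $hyp$ and $cl$ conditions therefore show that the interpreting expressions are total and that $\mathcal E(d)$ is valid. Moreover, any unifier of $\mathcal E(d)$ turns the labelled tree into an object-level derivation. Such derivations are preserved by further substitutions. It thus suffices to solve the equations by successive refinements.

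*Static hypotheses.* A function variable is applied only to a variable bound inside its clause, which comes after $\bar y$. So all equations of these hypotheses are between ordered patterns. Proposition 6.1 solves them together.

*Dynamic hypotheses.* Treat these in the given order. Their certificates have no $all$, $imp$ or $hyp$ nodes. Traverse each certificate depth first, from left to right. List the input equations of a clause node on entering it, and its output equations on leaving it.

One side of each equation is a receiving term of a clause or an output of the hypothesis. The metavariables of that side are distinct, and they occur neither on the other side nor in an earlier equation. For the input of a head, this holds because the clause instance is new. For the output of a body atom, well-modedness puts every variable of that clause used so far in an earlier receiving term, and receiving terms share no variables. For an output of the hypothesis, it is required by Definition 3.3. Earlier refinements do not involve these metavariables, so Proposition 6.2 solves the equations in order.

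*Guarded hypotheses.* Let $\bar t$ be the templates now assigned to $\bar X$. For each variable of a guarded hypothesis, $term\ t$ is derivable for its template $t$. Induction on that derivation shows that $t$ contains no metavariable. Apply Proposition 5.2 to the hypothesis, using these $\Sigma$-terms as expressions and the empty environment. Form $\mathcal E(d)$ as above. The interpreting expressions now have no parameters.

A total expression without parameters always has the same value as some $\Sigma$-term in the same variables. This follows by induction on the expression. In the selector case, the $\Sigma$-term obtained for the first argument must have head $f$, as is seen by giving all variables the value $a$. We take its $j$th argument, and substitute into it if it is an abstraction.

Substituting these $\Sigma$-terms for the new metavariables is a refinement. It leaves valid equations without metavariables, which are identities by Proposition 6.1. So the hypothesis is derivable at $\bar t$. ∎

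### 7. The Relative Completeness Theorem

The passage from templates back to values needs no mode condition.

**Proposition 7.1.** *Let $\rho$ be an interpretation, and let the closed templates $\bar t$ have the values $\bar X$ under $\rho$. If the arithmetical reading of the conclusion $C$ holds of $\bar t$, then $C$ holds of $\bar X$.*

*Proof.* Consider the finitely many subgoals $G$ of $P$ and $C$. We claim that $\Gamma\vdash_n G\sigma$ implies $seq_n\ L\ G$ whenever $L$ and the variables of $G$ are the values of $\Gamma\rho$ and $\sigma\rho$ at some environment. We use induction on $n$, for all these goals and all environments.

In the clause case, the instantiating templates have values by totality. These values witness the $prog$ clause, by Proposition 4.1(1) and (3). In the $\bigwedge$ case, extend the environment by an arbitrary $x$; the height does not depend on $x$. The other cases are the corresponding clauses for $seq$.

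The proposition follows by induction on $C$. Identical templates have equal values, and the value of a witnessing template is a witness. ∎

For the converse direction we use a theorem of Arai [2011, Theorem 1]. Extend HA by finitely many predicates $I_1,\dots,I_n$, with induction for all formulas and axioms
$$\forall x\,\bigl(I_k(x)\leftrightarrow\Psi_k(I_1,\dots,I_k,x)\bigr),$$
where $I_k$ occurs strictly positively in $\Psi_k$. Then the extension proves the same arithmetical sentences as HA.

*Proof of Theorem 3.4.* Assume (3). Then $\Phi^*$ has an elementary derivation. Reasoning in the meta-logic, assume the hypotheses of $\Phi$. Proposition 6.3 provides templates to which $\Phi^*$ applies, and Proposition 7.1 yields $C$. This proves (1), and (1) implies (2).

The sentence $\Phi^*$ is equivalent in HA to a $\Pi^0_2$ sentence. Peano arithmetic and HA prove the same such sentences [Friedman 1978], so (3) and (4) are equivalent.

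Assume (2). We interpret the given derivation in one of Arai's theories. Take the signature consisting of the constants in use, all metavariables, and one constant of each base type in use. Let each type denote the codes of its closed long normal forms; normalization is provable in HA. Interpret $nat$ as the set of numerals.

Combine the predicates of each level, by tagging, into one fixed point of the disjunction of their clauses. The level restriction makes these fixed points strictly positive.

The logical rules and the right rule for definitions are sound for this interpretation, and so is induction. For $def\mathcal L$, a true closed atom is an instance of the head of a clause with a true body. The resulting unifier factors through the chosen CSU. This last fact is provable in HA for each of the finitely many problems used. It is immediate for trivial problems, it is the correctness of pattern unification for patterns, and the proof of Proposition 2.1 uses only induction on terms. So the theory proves the interpretation of $\Phi$.

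It remains to obtain $\Phi^*$. Induction on derivations shows that object-level derivability implies the interpreted $seq$, under every closed instantiation of the variables in scope.

For the reverse passage, let $h$ replace by $c$ each maximal subterm of type $i$ whose head is neither a variable, a constructor nor a metavariable. The map $h$ produces templates, fixes templates, and commutes with substitution at type $i$. It therefore commutes with instantiation of schemas.

Induction on $n$ now shows that the interpreted $seq_n\ L\ G$ implies $hL\vdash_n hG$, for instances of our goals and atoms. In the $\bigwedge$ case, instantiate the quantifier by a nullary metavariable absent from $L$ and $G$. Then replace that symbol by a new variable throughout the resulting derivation.

Suppose that templates satisfy the hypotheses of $\Phi^*$. They then satisfy the interpreted hypotheses of $\Phi$, and hence its interpreted conclusion. Applying $h$ to the witnesses gives the conclusion of $\Phi^*$. Thus the theory proves $\Phi^*$, and Arai's theorem gives (3). ∎

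## Part III: THE SCOPE OF THE THEOREM

We now apply the criterion to particular languages, and then show that two of its restrictions cannot simply be dropped.

### 8. Analysis of Functional Programming Languages

Consider the specification of PCF in McDowell and Miller [2002, Section 8.2]. Its characteristic clauses are

$$\begin{array}{l}
typeof\,(abs\ T\ R)\,(arr\ T\ U)\Leftarrow\bigwedge x\,(typeof\ x\ T\Rightarrow\langle typeof\,(R\,x)\,U\rangle),\\
typeof\,(app\ M\ N)\ T\Leftarrow\langle typeof\ M\,(arr\ U\ T)\rangle\mathbin{\&}\langle typeof\ N\ U\rangle,\\
(app\ M\ N)\Downarrow V\Leftarrow\langle M\Downarrow abs\ T\ R\rangle\mathbin{\&}\langle (R\,N)\Downarrow V\rangle .
\end{array}$$

Declare the first argument of each predicate an input, and the second, if there is one, an output. Inspection of the clauses shows that $typeof$ is static, and that $\Downarrow$, $\leadsto$, $\leadsto^*$ and $value$ are dynamic.

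All nine formulas of their Theorem 8.2 are tractable, once their quantifiers are moved to the front and conjunctions of hypotheses are curried. One lists typing hypotheses first, evaluation hypotheses next, and $value$ hypotheses last. The usual inductions on derivations prove their arithmetical forms. The criterion also settles properties outside that list.

**Corollary 8.1.** *With the encoding of Section 1 and the auxiliary constants and definitions of Theorem 3.4, the following hold.*

1. *Unicity of typing has an elementary derivation, with no well-formedness hypothesis, for every subset of the typing clauses of PCF. This remains true if the typing clauses for references, dereferencing, assignment and sequencing are added as intuitionistic clauses.*
2. *For the fragment with $zero$, $abs$ and $app$, there is an elementary derivation of*
$$\forall m\forall t\,\bigl(\rhd\langle typeof\ m\ t\rangle\supset\exists v\ \rhd\langle m\Downarrow v\rangle\bigr).$$
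3. *For Gödel's system T, obtained from PCF by replacing $rec$ with the primitive recursor, the formula in (2) has no elementary derivation from any extension of $\mathcal D_0$.*

*Proof.* In each case all hypotheses are static.

For (1), argue in HA by induction on the first typing derivation. The invariant is that the context assigns types only to variables, and at most one to each. No clause head matches a variable, and each constructor has at most one clause.

For (2), read every type not headed by $arr$ as a base type. A typing derivation then gives a simple typing of the term with its annotations erased. HA proves strong normalization for the simply typed $\lambda$-calculus, so the transition sequence ends. By subject reduction and progress it ends in a value. The equivalence of the two semantics gives the conclusion.

For (3), a derivation would make the evaluation function for closed numerical terms of T provably total in HA. Every provably total recursive function of HA is definable in T [Gödel 1958]. Diagonalization gives a contradiction. ∎

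Guarded hypotheses accommodate specifications that combine substitution with binders or equality tests. For example, reduction under an abstraction,
$$step\,(abs\ R)\,(abs\ S)\Leftarrow\textstyle\bigwedge x\,\langle step\,(R\,x)\,(S\,x)\rangle,$$
is well-moded. The Church–Rosser property for well-formed untyped terms is therefore tractable. It has an elementary derivation, since the proof by parallel reduction is arithmetical.

### 9. Two Limits

In the two models below, $nat$ denotes the standard numerals, and defined predicates denote least fixed points, taken level by level. We add a constant of each base type so that no type is empty. The only rule whose soundness needs attention is $def\mathcal L$.

Let $abs:(i\to i)\to i$, and define the static predicate $copy$, with two inputs, by
$$copy\,(abs\ R)\,(abs\ S)\Leftarrow\textstyle\bigwedge x\,(copy\ x\ x\Rightarrow\langle copy\,(R\,x)\,(S\,x)\rangle).$$

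**Proposition 9.1.** *The tractable property $\forall m\forall n\,(\rhd\langle copy\ m\ n\rangle\supset m\equiv n)$ has an elementary derivation. It has no derivation, from any extension of $\mathcal D_0$, that solves only pattern and trivial problems.*

*Proof.* The arithmetical form holds by induction on derivations, so Theorem 3.4 gives the first claim.

For the second, add a constant $j:i\to i$. Given a closed term, normalize it and erase every $j$ whose argument is closed. Identify terms that give the same result.

This relation is a congruence. To see this, let $r:i$ be closed and normal, and let $C$ be closed with normal form $\lambda u.t$. The normal forms of $C\,(j\,r)$ and $C\,r$ are $t[j\,r/u]$ and $t[r/u]$, and these have the same erasure. So such an erasure may be performed before normalization without changing the result.

Consider a solution of a pattern problem in the quotient, and choose fully erased representatives. Instantiating a pattern only renames bound variables in these representatives, so every remaining $j$ still has an open argument. The solution is therefore a syntactic unifier, and it factors through the CSU. Trivial problems are sound as well.

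In the quotient, $j\,u=u$ for every element $u$. So $copy$ relates the distinct elements $abs\,(\lambda x.x)$ and $abs\,(\lambda x.\,j\,x)$. ∎

The next program is well-moded when all arguments are inputs. It tests the results of substitution for equality, so $comm$ is neither static nor dynamic.

$$\begin{array}{ll}
same\ X\ X\Leftarrow tt,& comm\,(abs\ R)\Leftarrow\langle same\,(R\,(succ\ zero))\,(succ\,(R\ zero))\rangle,\\
numeral\ zero\Leftarrow tt,\quad& numeral\,(succ\ X)\Leftarrow\langle numeral\ X\rangle .
\end{array}$$

**Proposition 9.2.** *Let $\Phi$ be $\forall R\,(\rhd\langle comm\,(abs\ R)\rangle\supset\rhd\langle numeral\,(R\ zero)\rangle)$. Then HA proves $\Phi^*$. But $\Phi$ has no finite derivation from any extension of $\mathcal D_0$, whatever CSUs are used.*

*Proof.* Induction on the body of $R$ shows that the equation tested by $comm$ forces $R=\lambda x.\,succ^k\,x$ for some $k$. This proves $\Phi^*$.

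Take a nonprincipal ultrapower, indexed by the natural numbers, of the structure of closed terms. The completeness of a finite CSU is a first-order sentence true in that structure. It remains true in the ultrapower, so every finite derivation is sound there.

Let $R$ be the class of the sequence $(\lambda x.\,succ^k\,x)_k$. The hypothesis of $\Phi$ holds at height two. The conclusion fails at every standard height, because $R\ zero$ differs from each $succ^k\,zero$. ∎

### 10. Related Work

The meta-logic, the encoding of the object logic and the PCF specification are those of McDowell and Miller [2002]. They also observed that instantiating a quantifier at two non-unifiable terms recovers some generic reasoning. Proposition 5.2 develops this observation into a uniformity result for all well-moded programs.

Miller and Tiu [2005] obtain generic reasoning by adding $\nabla$, and Gacek et al. [2012] base the two-level reasoning of Abella on that quantifier. These systems support many substantial developments. Theorem 3.4 provides what adequacy theorems and case studies do not: for a syntactic class of properties, a condition that is both necessary and sufficient for elementary derivability. Termination proofs by logical relations have motivated weaker level restrictions [Guermond and Nadathur 2025]. Corollary 8.1(2) uses the original restriction.

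Hybrid defines higher-order syntax on top of de Bruijn terms in a proof assistant [Felty and Momigliano 2012]. It can reason about open terms by instantiating quantifiers with explicit variables [Felty and Momigliano 2009]. Martin and Felty [2011] prove that a binary function is syntactic exactly when its slices are. That is the closest precedent for the abstraction case of Proposition 4.2. Hybrid has induction on its underlying terms, whereas here the necessary facts must come from unification. Extensionality for syntactic functions appears as an axiom in the Theory of Contexts [Honsell et al. 2001].

Several ingredients are adapted from logic programming and unification theory. Modes for higher-order specifications were studied by Rohwedder and Pfenning [1996], and the reduction of moded execution to matching by Apt and Etalle [1993]. The algorithmic steps in Section 6 are pruning and raising [Miller 1991; 1992], and imitation and projection [Huet 1975]. Our task was to justify them for values that have no size in the meta-logic. The Path equation uses the shifted-pairing idea from undecidability proofs for second-order unification [Levy and Veanes 2000]. The equation of Proposition 9.2 is of the kind that Goldfarb [1981] used to define numerals.

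### 11. Conclusion

For tractable properties, elementary derivability in $FO\lambda^{\Delta\mathbb N}$ coincides with provability in arithmetic. This covers the PCF theorem of McDowell and Miller with its unrestricted quantifiers. It also removes the dependence of unicity of typing on the recursion operator, and it identifies a termination property that elementary reasoning cannot reach.

Some cases remain outside the theorem. Typing for unannotated $\lambda$-terms guesses a type and is not well-moded, so we cover it in conclusions but not in hypotheses. We have not treated the linear object logic. A natural next question is whether the mode condition can be removed for static predicates. Their treatment in Section 6 does not use it, so only Proposition 5.2 would need to be extended.
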